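\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Learned Graph Metrics versus Attention:\\ Chordality, Depth, and Dynamic Range}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit graph diffusion layer can adapt to data by learning metrics on the vertex and edge spaces, as in Dirichlet Implicit Graph Neural Networks, or by learning directed attention weights. One metric layer is reversible, and so it is weaker than attention. However, a stack of metric layers need not be reversible. We determine the graphs on which stacking closes the gap. One metric layer approximates every attention equilibrium arbitrarily well if and only if the graph is a tree, and two layers do so if and only if it is chordal. On every other graph, some attention equilibrium is at least an absolute constant away from all stacks of all depths. For attention of strength $\tau$ circulating around an induced cycle of length $\ell\ge4$, the least error is $\tau^2/(4\cos^2\frac{\pi}{\ell+2})+O(\tau^3)$, and three layers built from nontransitive dice attain it. On bipartite graphs, depth yields no new attention equilibrium at any strength. Finally, for full attention on $n$ nodes and error $n^{-2}$, the vertex metrics of $k\ge2$ layers must span $n^{1/(k-1)}$ orders of magnitude, and this suffices, up to logarithmic factors.
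\end{abstract}

\section{Introduction}
Implicit graph neural networks compute node representations as the equilibrium of a diffusion. In the Dirichlet Implicit Graph Neural Network (DIGNN) of Fu, Dupty, Dong and Lee \cite{fu}, the equilibrium solves $Z=X-\frac1\mu\Delta_\Phi Z$, where the Laplacian $\Delta_\Phi$ is built from learned inner products on vertices and edges. Such a layer minimizes an energy and has a real spectrum. Attention-based diffusions \cite{magna,grand} instead learn a separate weight for each direction of each edge. Fu et al.\ single out the learned metrics as what distinguishes their model from those that learn only diffusion strengths.

For one layer the comparison is classical: metrics produce exactly the attention weights that satisfy detailed balance. Because the \emph{vertex} metric is learned, however, consecutive layers can be reversible with respect to different measures, and their composition can carry information around a cycle. We therefore ask:
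\begin{center}
\emph{Can a stack of learned-metric layers reproduce every attention equilibrium on the same graph?}
\end{center}
Every attention matrix is a sum of two limits of reversible ones, so the Lie--Trotter formula suggests that the error decreases to zero with depth on every graph. For heat kernels this is true. For equilibria it is false: either two layers suffice, or no number of layers does.

Our results are as follows.
\begin{itemize}
\item We prove that the depth needed to simulate all attention layers is $1$ on trees and $2$ on all other chordal graphs, and that simulation is impossible on the remaining graphs (Corollary~\ref{cor:tri}). On complete graphs, every softmax attention equilibrium is exactly a product of two metric layers.
\item We compute the obstruction on an induced cycle, including its leading constant, uniformly in the depth and the size of the graph (Theorem~\ref{thm:hole}). Almost every weak attention pattern on a non-chordal graph is obstructed.
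\item On bipartite graphs, we characterize the attention layers of any strength that stacks can approximate. One layer already approximates all of them (Theorem~\ref{thm:bip}).
\item For full attention, we determine up to logarithmic factors the trade-off between depth and the dynamic range of the vertex metrics (Theorem~\ref{thm:range}).
\end{itemize}
The results concern the propagation operators of plain stacks; Appendix~\ref{app:disc} discusses this scope. Proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}
\textbf{Learned geometry and attention.}
Gruber et al.\ \cite{gruber} interpret graph attention with symmetric scores as a choice of inner products. Zosso et al.\ \cite{zosso} propose a learned weighted Laplacian as a lightweight alternative to attention. Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{pvt} reduce a directed stationary layer to a symmetric one when the two are diagonally similar. Lin et al.\ \cite{lin} obtain a Dirichlet energy for attention under hypotheses that include reversibility. These reductions treat a single layer that is assumed to be reversible. We allow arbitrary attention and arbitrary depth.

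\textbf{Time-dependent reversible dynamics.}
The closest result that we know is due to Raz, Suba\c{s}\i{} and Jarzynski \cite{raz}. They show that periodically varying rates with detailed balance can match the time-averaged probabilities, currents and entropy production of a nonequilibrium steady state. Their construction starts from two reciprocal equilibrium measures, as does our two-layer construction. We ask for the whole input--output operator to match, and the answer then depends on the graph. Limits of products of Markov flows are the subject of the embedding problem \cite{goodman,johansen}, where the determinant controls the rates summed over all states. Lemma~\ref{lem:hidden} controls each state separately, which makes our lower bound independent of $n$.

\textbf{Tools.}
Our upper bounds use triangular factorization of M-matrices \cite{fiedler} and elimination without fill on chordal graphs \cite{fg,rose}. The sharp constant comes from the extremal problem for nontransitive random variables \cite{usiskin,komisarski}. The range bounds use majority colourings \cite{gkp,knox} and tournaments without large transitive subsets \cite{em}. All these tools are known. To our knowledge, the simulation problem and the results listed above are new.

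\section{Preliminaries and Background}
Let $\G$ be a connected simple graph on $\V=\{1,\dots,n\}$. A \emph{hole} is an induced cycle of length at least $4$, and $\G$ is \emph{chordal} if it has no hole. Indices along a cycle are read modulo its length. For a matrix $M$, we write $M_{i+}$ for its $i$-th row sum, $|M|$ for its entrywise absolute value, and $\|M\|=\max_i|M|_{i+}$. For stochastic matrices put $d(R,T)=\frac12\|R-T\|$. This is the largest value of $|(Rx)_i-(Tx)_i|$ over nodes $i$ and features $x\in[0,1]^n$. In particular it bounds every entry of $|R-T|$.

\subsection{Attention layers and metric layers}
\begin{definition}[Attention Layer]
A \emph{rate matrix} on $\G$ is a nonnegative matrix $Q$ with $Q_{ij}=0$ unless $i$ and $j$ are adjacent. Its \emph{arcs} are the pairs $(i,j)$ with $Q_{ij}>0$, and its \emph{strength} is $\|Q\|$. Put $\Delta_Q=\diag(Q\one)-Q$. The attention layer with rates $Q$ maps $X$ to the solution of $Z=X-\Delta_QZ$. Its operator is the stochastic matrix
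\[R(Q)=(I+\Delta_Q)^{-1}.\]
\end{definition}
For a stochastic attention matrix $P$, the equilibrium of $Z=(1-\alpha)X+\alpha PZ$ is of this form, with $Q_{ij}=\frac{\alpha}{1-\alpha}P_{ij}$ for $i\ne j$. So is an implicit Euler step of attention diffusion.

\begin{definition}[Metric Layer]
A rate matrix is \emph{metric} if $Q_{ij}=w_{ij}/\chi_i$ for a vertex metric $\chi>0$ and symmetric edge weights $w\ge0$. We then call $R(Q)$ a metric layer.
\end{definition}
In the notation of \cite{fu}, $w=\varphi^2\phi/\mu$ and $\Delta_Q=\Delta_\Phi/\mu$.

\begin{remark}[The parameterization of DIGNN]
The graph neural Laplacian of \cite{fu} realizes every metric layer when the embeddings $x_i$ are linearly independent and the hidden width is at least $n$. Scale $\chi$ and $w$ down by a common factor so that they fit the range of $\tanh$, and take $\Theta_\varphi=0$. Let $\Theta_\chi$ send the $x_i$ to orthogonal vectors of the lengths that give $\chi$. Then choose $\Theta_\phi$ to produce a Gram matrix with the off-diagonal entries that give $w$; such a matrix exists once its diagonal is large.
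\end{remark}

\subsection{Stacks and simulation error}
\begin{definition}[Simulation Error]
A \emph{stack} of depth $k$ is a product $R=R(Q^{(1)})\cdots R(Q^{(k)})$ of metric layers on $\G$, each with its own metrics. Its \emph{total rate} is $S=\sum_tQ^{(t)}$. Let $\err_k(Q)$ be the infimum of $d(R,R(Q))$ over stacks of depth $k$, and let $\err_\infty(Q)=\inf_k\err_k(Q)$.
\end{definition}
The identity is a metric layer, so $\err_k$ is nonincreasing in $k$. For one-hot features $X=I$, the output is the operator itself. Our lower bounds therefore hold for that input however the metrics are computed from the features.

\section{Simulating Attention: Factorizations and Obstructions}\label{sec:main}
\subsection{One layer}
A rate matrix $Q$ is \emph{balanced on a cycle} $(v_0,\dots,v_{\ell-1})$ of $\G$ if
\[\prod_rQ_{v_rv_{r+1}}=\prod_rQ_{v_{r+1}v_r}.\]
It is \emph{balanced} if this holds on every cycle. The next lemma is the closed form of Kolmogorov's criterion \cite{kelly,pistone}.

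\begin{lemma}[Closure of One Layer]\label{lem:one}
We have $\err_1(Q)=0$ if and only if $Q$ is balanced.
\end{lemma}
If the arcs of $Q$ contain no directed cycle, then both products vanish. A steep vertex metric can thus imitate any acyclic attention pattern.

\subsection{Two layers on chordal graphs}
Gaussian elimination splits an attention layer into two acyclic ones, and on a chordal graph it can be done without creating edges.

\begin{theorem}[Two-Layer Simulation]\label{thm:chordal}
If $\G$ is chordal, then $\err_2(Q)=0$ for every rate matrix $Q$. If $\G$ is complete and $Q_{ij}>0$ for all $i\ne j$, then $R(Q)$ equals a stack of depth two. In both statements, if $\|Q\|<1$, the layers can be chosen to satisfy the convergence condition $\lambda_{\max}(\Delta_\Phi)<\mu$ of \cite{fu}.
\end{theorem}

\subsection{Holes and nontransitive dice}
A lower bound at unbounded depth must exclude stacks that move information far away and later bring it back. The following lemma does so.

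\begin{lemma}[No Hidden Diffusion]\label{lem:hidden}
Let $R$ be a product of any number of attention layers, with total rate $S$. If $\delta<\frac12$ and $R_{ii}\ge1-\delta$ for all $i$, then $\|S\|\le\delta/(1-2\delta)$.
\end{lemma}

\begin{theorem}[Obstruction on a Hole]\label{thm:hole}
Let $(v_0,\dots,v_{\ell-1})$ be a hole of $\G$, and let $\|Q\|\le1$. Put $a_r=Q_{v_rv_{r+1}}$ and $b_r=Q_{v_{r+1}v_r}$.
\begin{enumerate}
\item Suppose that $\prod_ra_r>\prod_rb_r$, and let $\beta=(\prod_rb_r/a_r)^{1/\ell}$. As $\tau\to0$,
\[\Big(\frac{1-\beta}{4}\min_ra_ra_{r+1}-o(1)\Big)\tau^2\le\err_\infty(\tau Q)\le\err_2(\tau Q)\le2\tau^2.\]
\item Suppose that all $a_r=1$ and all other rates vanish. For $3\le k\le\infty$ and $0<\tau\le1$,
\[\err_k(\tau Q)=\gamma_\ell\,\tau^2+O(\tau^3),\qquad\gamma_\ell=\frac1{4\cos^2(\pi/(\ell+2))}.\]
The implied constant does not depend on $\G$, $\ell$ or $k$.
\end{enumerate}
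\end{theorem}

\begin{remark}[Why dice appear]
A stack distributes the rate of the arc $(v_r,v_{r+1})$ among its layers. Regard this distribution as a die $\xi_r$ whose faces are layer numbers. The stack transmits a two-hop message only if its two arcs occur in the right order, so it loses the fraction $\Pr(\xi_r>\xi_{r+1})$ of that message. Reversibility forbids putting the whole directed cycle in one layer. Minimizing the largest loss therefore amounts to designing a nontransitive cycle of dice. For $\ell=4$ the optimal loss is $1/3$, as for Efron's dice.
\end{remark}

\begin{corollary}[Depth Trichotomy]\label{cor:tri}
There is an absolute constant $c>0$ such that, for every connected graph $\G$:
\begin{enumerate}
\item $\err_1(Q)=0$ for all $Q$ if and only if $\G$ is a tree;
\item $\err_2(Q)=0$ for all $Q$ if and only if $\G$ is chordal;
\item if $\G$ is not chordal, then $\err_\infty(Q)\ge c$ for some $Q$ with $\|Q\|<1$.
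\end{enumerate}
\end{corollary}

Two layers have error $O(\tau^2)$ on every graph. This gain is due to the change of vertex metric between layers, in analogy with the no-pumping theorem of \cite{rahav}.

\begin{corollary}[Shared Vertex Metric]\label{cor:shared}
On any graph, let $Q$ be an unbalanced rate matrix. There is $c_Q>0$ such that, for all small $\tau$, every stack whose layers share one vertex metric is at distance at least $c_Q\tau$ from $R(\tau Q)$.
\end{corollary}

\subsection{Bipartite graphs}
Theorem~\ref{thm:hole} concerns weak attention. On bipartite graphs, such as grids, we can treat every attention layer.

\begin{theorem}[Depth Collapse]\label{thm:bip}
Let $\G$ be bipartite and let $Q$ be a rate matrix of any strength. Then $\err_\infty(Q)=0$ if and only if $Q$ is balanced, that is, if and only if $\err_1(Q)=0$.
\end{theorem}

\section{Depth and Dynamic Range}\label{sec:range}
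The vertex metrics in Theorem~\ref{thm:chordal} are steep. We now show that this is necessary, and that further layers reduce the steepness.

\begin{definition}[Dynamic Range]
The \emph{range} of a vertex metric is $\log(\max_i\chi_i/\min_i\chi_i)$. Let $\Lambda_k(n,\eps)$ be the infimum of all $\Lambda$ with the following property: every attention layer of strength at most $1$ on the complete graph $K_n$ is within distance $\eps$ of a stack of depth $k$ whose vertex metrics have range at most $\Lambda$.
\end{definition}

\begin{theorem}[Depth--Range Trade-off]\label{thm:range}
There are absolute constants $c,C,N_0>0$ such that, if $N=\min(n,1/\eps)\ge N_0$ and $2\le k\le N$, then
\[c\Big(\frac{N}{\log N}\Big)^{\frac1{k-1}}\log\frac{e}{N\eps}\ \le\ \Lambda_k(n,\eps)\ \le\ CN^{\frac1{k-1}}\log\frac1\eps+\log(2n).\]
\end{theorem}

\begin{remark}
For $\eps\le n^{-2}$, the two bounds differ by a factor $O((\log n)^{1/(k-1)})$, which is bounded once $k\ge\log\log n$. At $\eps=n^{-2}$, two layers need vertex weights whose ratio is $e^{\Omega(n)}$. To make the ratio polynomial in $n$, a depth of order $\log n$ is necessary and sufficient.
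\end{remark}

\section{Conclusion}
Learning the vertex metric lets energy-minimizing layers express directed transport. Stacks of such layers recover all attention equilibria exactly on the chordal graphs, where two layers are enough. For full attention, extra depth reduces the dynamic range. On a graph with a hole, an error remains at every depth, and for circulating attention its leading term is given by the extremal constant for nontransitive dice.

\appendix
\section{Discussion}\label{app:disc}
\textbf{Continuous depth.}
For metric $Q$, the heat kernel $e^{-\Delta_Q}=\lim_mR(Q/m)^m$ is a limit of stacks. Our lower bounds on $\err_\infty$ therefore also apply to continuous diffusion with piecewise constant metrics. In fact $e^{-\Delta_Q}$ is a limit of stacks for every $Q$. If $U$ and $W$ are the triangular parts of $Q$, then $(R(U/m)R(W/m))^m\to e^{-\Delta_Q}$, and Lemma~\ref{lem:one} applies to each factor. The obstruction arises because the target is an equilibrium.

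\textbf{Limitations.}
The lower bounds do not cover nonlinearities between layers, auxiliary nodes, or parallel branches. Some restriction of this kind is needed: since $R(Q)=\int_0^\infty e^{-s}e^{-s\Delta_Q}\,ds$, averages of stacks approximate every attention layer. We measure error at the worst node, and we make no claim about a single low-rank input. For graphs that are neither chordal nor bipartite, we do not classify the individual $Q$ with $\err_\infty(Q)=0$.

\section{Theorems and Proofs}\label{app:proofs}
\subsection{Auxiliary lemmas}
Call a square matrix \emph{dominant} if its off-diagonal entries are nonpositive and its row sums are positive. If $M=D-E$ is dominant with diagonal part $D$, then
\begin{equation}\label{eq:neumann}
M^{-1}=\sum_{r\ge0}(D^{-1}E)^rD^{-1}\ge0.
\end{equation}
In particular, $R(Q)$ is stochastic and $R(Q)_{ii}\ge1/(1+Q_{i+})$. The identity $R(Q)-R(Q')=R(Q)(\Delta_{Q'}-\Delta_Q)R(Q')$ and telescoping give
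\begin{equation}\label{eq:lip}
d(R(Q),R(Q'))\le\|Q-Q'\|,\qquad d\Big(\prod_tR_t,\prod_tR_t'\Big)\le\sum_td(R_t,R_t')
\end{equation}
for stochastic matrices $R_t,R_t'$.

\begin{lemma}[Tilting]\label{lem:tilt}
Let $Q$ be a rate matrix, $p:\V\to\mathbb Z$ and $\nu\in(0,\infty)^n$. Suppose that no arc of $Q$ lowers $p$, and that $\nu_iQ_{ij}=\nu_jQ_{ji}$ whenever $p(i)=p(j)$. For $0<\theta<1$, there is a metric rate matrix $Q^\theta$ with vertex metric $\chi_i=\nu_i\theta^{-p(i)}$ such that
\[\|Q^\theta-Q\|\le\theta\max_j\sum_i\nu_iQ_{ij}/\nu_j.\]
\end{lemma}
\begin{proof}
Set $w_{ij}=w_{ji}=\chi_iQ_{ij}$ whenever $p(i)\le p(j)$. This is consistent when $p(i)=p(j)$. The only rates that change are those of pairs $(j,i)$ with $p(i)<p(j)$. They change from $0$ to $\theta^{p(j)-p(i)}\nu_iQ_{ij}/\nu_j$.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $Q$ be a rate matrix on $\G$ and let $p:\V\to\mathbb Z$. There are rate matrices $U,W$ on $K_n$ with $I+\Delta_Q=(I+\Delta_U)(I+\Delta_W)$ such that:
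\begin{enumerate}
\item[(a)] every arc of $U$ raises $p$, and no arc of $W$ raises $p$;
\item[(b)] $(1+U_{i+})(1+W_{i+})\le1+Q_{i+}$ for all $i$;
\item[(c)] for every arc $(i,j)$ of $W$, there is a directed path from $i$ to $j$ along arcs of $Q$;
\item[(d)] if $p$ is injective and the neighbours of each vertex that have smaller $p$ form a clique, then $U$ and $W$ are rate matrices on $\G$.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that every dominant $M$ factors as $AB$ with the following properties. The matrix $A$ has unit diagonal, and its off-diagonal entries are nonpositive and vanish unless $p(i)<p(j)$. The matrix $B$ is dominant, $B_{ij}=0$ if $p(i)<p(j)$, and $B_{ii}\le M_{ii}$.

We use induction on the number of values of $p$. If $p$ is constant, take $A=I$ and $B=M$. Otherwise let $H$ be the set where $p$ is largest, let $L$ be its complement, and put
\[M'=M_{LL}-M_{LH}M_{HH}^{-1}M_{HL}.\]
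The block $M_{HH}$ is dominant, so $M_{HH}^{-1}\ge0$ and $M'\le M_{LL}$ entrywise. Also
\[M'\one=(M\one)_L-M_{LH}M_{HH}^{-1}(M\one)_H>0.\]
Thus $M'$ is dominant, and by induction $M'=A'B'$. The claim follows from
\[M=\begin{pmatrix}A'&M_{LH}M_{HH}^{-1}\\0&I\end{pmatrix}\begin{pmatrix}B'&0\\M_{HL}&M_{HH}\end{pmatrix}.\]

Now take $M=I+\Delta_Q$ and $D=\diag(B\one)$. The matrix $D^{-1}B$ has unit row sums. Hence so does $AD$, because $AD\one=AB\one=\one$. We can therefore write $AD=I+\Delta_U$ and $D^{-1}B=I+\Delta_W$. This gives (a). The product of the two $i$-th diagonal entries is $B_{ii}$, which gives (b).

By \eqref{eq:neumann}, each nonzero off-diagonal entry of $M'$ comes from a directed path of nonzero entries of $M$. So (c) follows by the same induction. In case (d), $H$ is a single vertex, and $M_{LH}M_{HH}^{-1}$ has the support of $M_{LH}$. Moreover, $M'$ differs from $M_{LL}$ only within the clique of neighbours of that vertex. Induction gives (d).
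\end{proof}

\begin{lemma}[Common Atom]\label{lem:atom}
Let $\xi_0,\dots,\xi_{\ell-1}$ be independent real random variables with $\Pr(\xi_r>\xi_{r+1})\le q<\frac14$ for all $r$ modulo $\ell$. Then some $t$ satisfies $\Pr(\xi_r=t)\ge1-4q$ for all $r$.
\end{lemma}
\begin{proof}
Let $t_r$ be a median of $\xi_r$. If $t_r>t_{r+1}$, then $\Pr(\xi_r>\xi_{r+1})\ge\frac14$. So the medians are cyclically nondecreasing and all equal some $t$. Both $\Pr(\xi_r>t)\Pr(\xi_{r+1}\le t)$ and $\Pr(\xi_{r-1}\ge t)\Pr(\xi_r<t)$ are at most $q$. Hence $\Pr(\xi_r>t)\le2q$ and $\Pr(\xi_r<t)\le2q$.
\end{proof}

We also use the following known result; see equation (1.7) of \cite{vh} for its history.
\begin{theorem}[Nontransitive Dice \cite{usiskin,komisarski}]\label{thm:dice}
For $\ell\ge3$ and independent real random variables $\xi_0,\dots,\xi_{\ell-1}$, we have $\min_r\Pr(\xi_r<\xi_{r+1})\le1-\gamma_\ell$.
\end{theorem}

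\subsection{Proofs for Section~\ref{sec:main}}
\subsubsection{Proof of Lemma~\ref{lem:one}}
A metric rate matrix is balanced, since both products around a cycle equal $\prod_rw_{v_rv_{r+1}}/\chi_{v_r}$. If metric layers converge to $R(Q)$, then their rates converge to $Q$ by continuity of inversion. So $Q$ is balanced.

Conversely, let $Q$ be balanced, and consider the digraph of its arcs. An arc inside a strongly connected component lies on a simple directed cycle. Its reverse is then also an arc: trivially if the cycle has length two, and by balance otherwise. On each component, define $\nu>0$ by imposing $\nu_iQ_{ij}=\nu_jQ_{ji}$ along a spanning tree of arcs. Balance on the fundamental cycles extends this identity to the whole component. Let $p$ number the components in topological order. Lemma~\ref{lem:tilt} and \eqref{eq:lip} give $R(Q^\theta)\to R(Q)$ as $\theta\to0$. \qed

\subsubsection{Proof of Theorem~\ref{thm:chordal}}
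The vertices of a chordal graph can be numbered so that the lower-numbered neighbours of each vertex form a clique \cite{fg,rose}. Apply Lemma~\ref{lem:split} with $p(i)=i$. It gives $R(Q)=R(W)R(U)$, where $U$ and $W$ are strictly upper and strictly lower triangular rate matrices on $\G$. Tilt $U$ with $p$ and $W$ with $-p$, taking $\nu=\one$. Then $R(W^\theta)R(U^\theta)\to R(Q)$ as $\theta\to0$.

Suppose next that $\G=K_n$ and all rates are positive. The off-diagonal entries of every Schur complement in Lemma~\ref{lem:split} are then negative. So $U_{ij}>0$ and $W_{ji}>0$ for all $i<j$. Regard these $n(n-1)$ entries as variables. The map
\[(U,W,\theta)\mapsto(I+\Delta_{U^\theta})(I+\Delta_{W^\theta})\]
is polynomial. It takes values in the affine space of matrices with unit row sums, which has dimension $n(n-1)$. If its derivative in $(U,W)$ at $\theta=0$ vanishes on $(\dot U,\dot W)$, then
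\[R(U)\Delta_{\dot U}=-\Delta_{\dot W}R(W).\]
The left side is upper triangular and the right side is lower triangular, so both are diagonal. They annihilate $\one$, so both vanish, and $\dot U=\dot W=0$. By the implicit function theorem, for all small $\theta>0$ there are nearby positive values of the variables at which the product equals $I+\Delta_Q$.

Finally, the eigenvalues of $\Delta_U$ and $\Delta_W$ are the numbers $U_{i+}$ and $W_{i+}$. They lie in $[0,\|Q\|]$ by Lemma~\ref{lem:split}(b). If $\|Q\|<1$, then in both constructions the two Laplacians have spectral radius below $1$ for small $\theta$. \qed

\subsubsection{Proof of Lemma~\ref{lem:hidden}}
Write $R_t=R(Q^{(t)})$ and $B^{(t)}=R_t\cdots R_k$, with $B^{(k+1)}=I$. For $0\le s\le1$ we have $sI+(1-s)R_t=R_t(I+s\Delta_{Q^{(t)}})$. Therefore $R=AB$ for the stochastic matrices
\[A=R_1\cdots R_{t-1}\big(sI+(1-s)R_t\big),\qquad B=R(sQ^{(t)})B^{(t+1)}.\]
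The number $R_{ii}$ is an average of the entries in column $i$ of $B$. So each column of $B$ has an entry that is at least $1-\delta>\frac12$. No row has two such entries, and hence every row has exactly one. All other entries are at most $\delta$. Thus no entry of $B$ lies in $(\delta,1-\delta)$.

As $t$ decreases from $k$ to $1$, with $s$ running from $0$ to $1$ for each $t$, the matrix $B$ follows a continuous path from $I$ through all the $B^{(t)}$. Its off-diagonal entries cannot cross the gap, so they remain at most $\delta$. The $(i,i)$ entry of $(I+\Delta_{Q^{(t)}})B^{(t)}=B^{(t+1)}$ now gives
\[\big(1+Q^{(t)}_{i+}\big)\big(B^{(t)}_{ii}-\delta\big)\le B^{(t+1)}_{ii}-\delta.\]
Chaining these inequalities yields
\[(1-2\delta)(1+S_{i+})\le(1-2\delta)\prod_t\big(1+Q^{(t)}_{i+}\big)\le1-\delta,\]
which is the claim. \qed

\subsubsection{Proof of Theorem~\ref{thm:hole}}
All implied constants in $O(\cdot)$ are absolute, and matrix errors are measured in $\|\cdot\|$. We may assume that $\tau$ is below a small absolute constant.

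\textbf{Step 1: expansion.} This step holds on every graph. Let $R$ be a product of attention layers with $\|S\|=O(\tau)$, and write $\Delta_t=\Delta_{Q^{(t)}}$. Expanding each factor gives
\[R=\sum_{m\ge0}(-1)^m\sum_{t_1\le\dots\le t_m}\Delta_{t_1}\cdots\Delta_{t_m}.\]
Since $\sum_t|\Delta_t|=|\Delta_S|$, the $m$-th term is bounded entrywise by $|\Delta_S|^m$. Its norm is thus at most $(2\|S\|)^m$. Hence
\begin{equation}\label{eq:exp}
R=I-\Delta_S+\sum_{s\le t}\Delta_s\Delta_t+O(\tau^3),\qquad R(\tau Q)=I-\tau\Delta_Q+\tau^2\Delta_Q^2+O(\tau^3).
\end{equation}

Suppose that $\eta=d(R,R(\tau Q))\le\tau$. Then $R_{ii}\ge1-2\tau$, so Lemma~\ref{lem:hidden} supplies the hypothesis $\|S\|=O(\tau)$. Comparing the two expansions to first order gives
\begin{equation}\label{eq:first}
\|S-\tau Q\|\le\|\Delta_S-\tau\Delta_Q\|\le2\eta+O(\tau^2).
\end{equation}
Whenever $\|S-\tau Q\|=O(\tau^2)$, we have $\tau^2\Delta_Q^2=\Delta_S^2+O(\tau^3)$, and \eqref{eq:exp} gives
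\begin{equation}\label{eq:second}
R(\tau Q)-R=\Delta_S-\tau\Delta_Q+\sum_{s>t}\Delta_s\Delta_t+O(\tau^3).
\end{equation}

\textbf{Step 2: the dice of a stack.} For the lower bounds it suffices to consider stacks with $\eta\le\tau^2$. By \eqref{eq:first},
\[S_{v_rv_{r+1}}=\tau a_r+O(\tau^2),\qquad S_{v_{r+1}v_r}=\tau b_r+O(\tau^2).\]
The first quantity is positive for small $\tau$. Let $\xi_0,\dots,\xi_{\ell-1}$ be independent, with $\Pr(\xi_r=t)=Q^{(t)}_{v_rv_{r+1}}/S_{v_rv_{r+1}}$.

The vertices $v_r$ and $v_{r+2}$ are distinct and nonadjacent. At the entry $(v_r,v_{r+2})$, the matrices $\Delta_S$ and $\Delta_Q$ therefore vanish, and $\Delta_s\Delta_t$ agrees with $Q^{(s)}Q^{(t)}$. Keeping only the paths through $v_{r+1}$ in \eqref{eq:second}, we obtain
\begin{equation}\label{eq:loss}
\eta\ge a_ra_{r+1}\tau^2\Pr(\xi_r>\xi_{r+1})-O(\tau^3).
\end{equation}
Each layer is balanced, so for every $t$,
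\begin{equation}\label{eq:noatom}
\prod_r\Pr(\xi_r=t)=\prod_r\frac{Q^{(t)}_{v_{r+1}v_r}}{S_{v_rv_{r+1}}}\le\prod_r\frac{b_r+O(\tau)}{a_r-O(\tau)}.
\end{equation}

\textbf{Step 3: part 1.} The right side of \eqref{eq:noatom} is $\beta^\ell+o(1)$, uniformly over stacks. Lemma~\ref{lem:atom} then forces $\max_r\Pr(\xi_r>\xi_{r+1})\ge(1-\beta)/4-o(1)$. Now \eqref{eq:loss} gives the lower bound.

For the upper bound, which holds on every graph, write $Q=U+W$ with $U$ upper and $W$ lower triangular. Then
\[R(\tau Q)-R(\tau U)R(\tau W)=\tau^2R(\tau Q)\Delta_W\Delta_UR(\tau U)R(\tau W),\]
and this matrix has norm at most $4\tau^2$. By Lemma~\ref{lem:one}, $R(\tau U)$ and $R(\tau W)$ are limits of metric layers.

\textbf{Step 4: lower bound in part 2.} Here $a_r=1$ and $b_r=0$. By \eqref{eq:noatom}, for each $t$ there is an index $\rho(t)$ with $\Pr(\xi_{\rho(t)}=t)=O(\tau)$. Break ties by setting
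\[\xi_r'=\xi_r+\frac{(r-\rho(\xi_r))\bmod\ell}{\ell}.\]
These variables are independent. The event $\xi_r'\ge\xi_{r+1}'$ requires either $\xi_r>\xi_{r+1}$, or $\xi_r=\xi_{r+1}=t$ with $\rho(t)=r+1$. The second alternative has probability at most $\sum_t\Pr(\xi_r=t)\,O(\tau)=O(\tau)$. Theorem~\ref{thm:dice} thus gives $\max_r\Pr(\xi_r>\xi_{r+1})\ge\gamma_\ell-O(\tau)$. By \eqref{eq:loss}, $\eta\ge\gamma_\ell\tau^2-O(\tau^3)$.

\textbf{Step 5: upper bound in part 2.} We use the classical extremal dice. Put $\omega=\pi/(\ell+2)$ and
\[u_r=\frac{\sin((r+2)\omega)}{2\cos\omega\,\sin((r+1)\omega)},\qquad0\le r\le\ell.\]
Then $u_0=1$ and $u_\ell=0$. The identity $2\cos\omega\sin x=\sin(x+\omega)+\sin(x-\omega)$ gives $u_r(1-u_{r+1})=\gamma_\ell$ for $r<\ell$. Since $u_r\ge0$, it follows that $u_r\in[0,1]$.

Let $\xi_0=2$. For $1\le r<\ell$, independently let $\xi_r=3$ with probability $u_r$ and $\xi_r=1$ otherwise. Then $\Pr(\xi_r>\xi_{r+1})=\gamma_\ell$ for every $r$ modulo $\ell$. For $t=1,2,3$, set
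\[Q^{(t)}_{v_rv_{r+1}}=\big(\tau-u_r(1-u_r)\tau^2\big)\Pr(\xi_r=t)\qquad(0\le r<\ell),\]
with all other rates zero. Each $Q^{(t)}$ omits an arc of the cycle. So it is acyclic, and $R(Q^{(t)})$ is a limit of metric layers.

Here $\|S-\tau Q\|\le\tau^2$, so \eqref{eq:second} applies. Its main term has zero row sums and vanishes on rows outside the hole. Row $v_r$ is supported on $v_r,v_{r+1},v_{r+2}$. Since $\sum_{s>t}\Pr(\xi_r=s)\Pr(\xi_r=t)=u_r(1-u_r)$, the entry at $v_r$ is $O(\tau^3)$. The entry at $v_{r+2}$ is $\gamma_\ell\tau^2+O(\tau^3)$, so the entry at $v_{r+1}$ is $-\gamma_\ell\tau^2+O(\tau^3)$. Therefore $\err_3(\tau Q)\le\gamma_\ell\tau^2+O(\tau^3)$. \qed

\subsubsection{Proofs of Corollaries~\ref{cor:tri} and~\ref{cor:shared}}
Every rate matrix on a tree is balanced, whereas unit rates along a directed cycle are not. With Lemma~\ref{lem:one}, this proves part 1 of Corollary~\ref{cor:tri}. If $\G$ has a hole, apply part 2 of Theorem~\ref{thm:hole} with $\tau$ a small absolute constant. Since $\gamma_\ell>\frac14$, it gives $\err_\infty(\tau Q)\ge\tau^2/8$. This proves part 3 and, with Theorem~\ref{thm:chordal}, part 2.

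For Corollary~\ref{cor:shared}, rescale so that $\|Q\|=1$. The balanced rate matrices form a closed cone, which has some distance $\kappa>0$ from $Q$. If the layers share a vertex metric, then $S$ is metric and hence balanced. So $\|S-\tau Q\|\ge\kappa\tau$. By \eqref{eq:first}, either $\eta>\tau$ or $2\eta\ge\kappa\tau-O(\tau^2)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:bip}}
By Lemma~\ref{lem:one}, it suffices to show that $\err_\infty(Q)=0$ implies that $Q$ is balanced. Take a sequence of stacks, of arbitrary depths, that converges to $R(Q)$. In this proof, $O(1)$ and $o(1)$ refer to that sequence.

\textbf{Step 1: removing signs and diagonals.} Invert each stack and renumber its layers in reverse. With $M_t=I+\Delta_{Q^{(t)}}$, we get $M_1\cdots M_k\to I+\Delta_Q$. Conjugating by the diagonal sign matrix of the bipartition gives
\[|M_1|\cdots|M_k|\to|I+\Delta_Q|.\]
Let $D_t$ be the product of the diagonal parts of $M_1,\dots,M_t$, with $D_0=I$. Put $K^{(t)}=D_{t-1}Q^{(t)}D_t^{-1}$. Diagonal scalings multiply both products around a cycle by the same factor, so $K^{(t)}$ is balanced. Moreover,
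\[F:=(I+K^{(1)})\cdots(I+K^{(k)})=|M_1|\cdots|M_k|D_k^{-1}.\]
We have $1\le(D_k)_{ii}\le(|M_1|\cdots|M_k|)_{ii}=O(1)$. Along a subsequence, $D_k\to D$ and $F\to F^*=|I+\Delta_Q|D^{-1}$. It is enough to prove that $F^*$ satisfies the balance identity on every cycle.

\textbf{Step 2: counting walks.} The entry $F_{ij}$ is the total weight of the walks from $i$ to $j$ whose steps are taken at strictly increasing times. Here a step along the oriented edge $f$ at time $t$ has weight $K^{(t)}_f$. Put $\sigma_f=\sum_tK_f^{(t)}$, so that $\sigma_f\le F_f=O(1)$.

Let $f=(a,b)$ and $g=(b,c)$ be oriented edges with $a\ne c$. Since $\G$ is bipartite, $a$ and $c$ are nonadjacent. Hence
\begin{equation}\label{eq:turn}
\sum_{s<t}K^{(s)}_fK^{(t)}_g\le F_{ac}=o(1).
\end{equation}
Now fix $f=(i,j)$. A walk from $i$ to $j$ that leaves the edge $\{i,j\}$ contains two consecutive steps of this kind. Such walks have total weight at most $\sum_{a,c}F_{ia}F_{ac}F_{cj}=o(1)$, where the sum is over distinct nonadjacent $a,c$. Given $t$, every walk that stays on the edge, other than the single step at time $t$, traverses $f$ at a time different from $t$. Thus, uniformly in $t$,
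\begin{equation}\label{eq:edge}
0\le F_f-K_f^{(t)}\le F_{ii}F_{jj}\big(\sigma_f-K_f^{(t)}\big)+o(1).
\end{equation}
In particular, $F_f\le O(1)\sigma_f+o(1)$.

\textbf{Step 3: a cycle lies in one layer.} Take a cycle with oriented edges $f_0,\dots,f_{\ell-1}$ and their reverses $\bar f_r$. If both products of $F^*$ around it vanish, there is nothing to prove. Otherwise orient it so that all $F^*_{f_r}>0$. By \eqref{eq:edge}, each $\sigma_{f_r}$ is eventually bounded away from zero.

Let $\xi_r$ be independent with $\Pr(\xi_r=t)=K^{(t)}_{f_r}/\sigma_{f_r}$. By \eqref{eq:turn}, $\Pr(\xi_r<\xi_{r+1})=o(1)$. Lemma~\ref{lem:atom}, applied to the variables $-\xi_r$, gives a layer $t^*$ with $\sigma_{f_r}-K^{(t^*)}_{f_r}=o(1)$ for all $r$.

Since $K^{(t^*)}$ is balanced, $\prod_rK^{(t^*)}_{\bar f_r}$ is bounded away from zero. Its factors are $O(1)$, so each factor is bounded away from zero. Apply \eqref{eq:turn} to the pairs $(\bar f_r,\bar f_{r-1})$ and $(\bar f_{r+1},\bar f_r)$. This shows that the weight of $\bar f_r$ before time $t^*$ and its weight after time $t^*$ are both $o(1)$.

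By \eqref{eq:edge}, $F_f-K_f^{(t^*)}=o(1)$ on all $2\ell$ oriented edges of the cycle. The balance identity for $K^{(t^*)}$ therefore passes to $F^*$. \qed

\subsection{Proofs for Section~\ref{sec:range}}
\subsubsection{Proof of the upper bound in Theorem~\ref{thm:range}}
Let $\|Q\|\le1$, $T=R(Q)$ and $J=\min(n,\lceil8/\eps\rceil)\le9N$.

\textbf{Step 1: colouring.} We claim that $\V$ can be coloured with $J$ colours so that, for all $i$,
\begin{equation}\label{eq:colour}
\sum_{j\ne i:\ j\text{ has the colour of }i}T_{ij}\le\eps/4.
\end{equation}
If $J=n$, use distinct colours. Otherwise we follow the majority colouring argument of \cite{gkp,knox}. There are finitely many colourings, so by continuity it suffices to treat a positive stochastic matrix $T$. Let $\pi>0$ be its stationary distribution, and give the pair $\{i,j\}$ the weight $\pi_iT_{ij}+\pi_jT_{ji}$. Choose a colouring that minimizes the total weight of monochromatic pairs. The pairs at $i$ have total weight at most $2\pi_i$, and recolouring $i$ cannot improve the objective. So the monochromatic pairs at $i$ have weight at most $2\pi_i/J$, which gives \eqref{eq:colour}.

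\textbf{Step 2: elimination along an antichain.} Let $h=\lfloor(kJ)^{1/(k-1)}\rfloor$. Since $k^{1/(k-1)}\le2$, we have $h\le18N^{1/(k-1)}$. The points of $\{0,\dots,h\}^k$ have at most $k(h+1)$ different coordinate sums. So at least $(h+1)^{k-1}/k\ge J$ points have the same sum. Assign distinct such points to the colours, and let $p_t(i)$ be the $t$-th coordinate of the point assigned to the colour of $i$.

Starting from $W^{(0)}=Q$, apply Lemma~\ref{lem:split} to $W^{(t-1)}$ and $p_t$ to obtain $U^{(t)}$ and $W^{(t)}$. Then
\[T=R(W^{(k)})R(U^{(k)})\cdots R(U^{(1)}).\]
By (a) and (c), no arc of $W^{(k)}$ raises any $p_t$. As $\sum_tp_t$ is constant, all arcs of $W^{(k)}$ are monochromatic. By (b), $\prod_t(1+U^{(t)}_{j+})\le2$ for all $j$. So the product of the last $k$ factors has diagonal entries at least $\frac12$, and $R(W^{(k)})\le2T$ entrywise. With \eqref{eq:colour}, this gives $d(R(W^{(k)}),I)\le\eps/2$.

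\textbf{Step 3: choosing the metrics.} Fix $t$. Since $\|U^{(t)}\|\le1$, the vector $\nu^\top=\one^\top\sum_{r\ge0}(U^{(t)}/2)^r$ satisfies $1\le\nu_j\le2n$ and $\nu^\top U^{(t)}\le2\nu^\top$. Tilt $U^{(t)}$ with $p_t$, $\nu$ and $\theta=\eps/(4k)$. By Lemma~\ref{lem:tilt}, its rates change by at most $\eps/(2k)$ in norm. By \eqref{eq:lip}, the stack of the $k$ tilted layers is within $\eps$ of $T$. Each vertex metric has range at most $\log(2n)+h\log(4k/\eps)$. The bound follows because $k\le1/\eps$. \qed

\subsubsection{Proof of the lower bound in Theorem~\ref{thm:range}}
\textbf{Step 1: entrywise estimates.} Let $R$ be a product of attention layers with $\|S\|\le s<\frac12$, and let $S_{\max}$ be the largest entry of $S$. For $i\ne j$,
\begin{equation}\label{eq:entry}
(1-2s)S_{ij}\le R_{ij}\le S_{ij}+\frac{s}{1-s}S_{\max}.
\end{equation}
For the lower bound, expand each factor by \eqref{eq:neumann} and keep the terms that contain exactly one step. They contribute at least $S_{ij}e^{-S_{i+}-S_{j+}}$. For the upper bound, \eqref{eq:neumann} gives $R(Q^{(t)})\le\sum_r(Q^{(t)})^r$ and hence $R\le\sum_rS^r$. Finally, $(S^r)_{ij}\le s^{r-1}S_{\max}$ for $r\ge1$.

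\textbf{Step 2: a tournament.} Put $m=\lfloor N/1600\rfloor$ and $\tau=\sqrt{N\eps}/40$. Then $\tau\le1/40$ and $\eps\le\tau^2/m$. By \cite{em}, there is a tournament on $m$ vertices whose transitive subtournaments have at most $2\log_2m+1$ vertices. Place it in $K_n$. Give each of its arcs the rate $y=\tau/m$, and let all other entries of $Q$ be zero. Thus $\|Q\|\le\tau$ and $\eps\le\tau y$.

Let $R$ be a stack of depth $k$ within $\eps$ of $R(Q)$, with vertex metrics $\chi^{(t)}$ of range at most $\Lambda$. Applying \eqref{eq:entry} to $R(Q)$ shows that all off-diagonal entries of $R$ are at most $(1+3\tau)y$. It also shows that, for each arc $(i,j)$ of the tournament,
\[R_{ij}\ge(1-3\tau)y,\qquad R_{ji}\le3\tau y.\]
Moreover $R_{ii}\ge1-\tau-\tau^2$ for all $i$, so Lemma~\ref{lem:hidden} gives $\|S\|\le2\tau\le1/20$. Applying \eqref{eq:entry} to $R$ now yields $S_{\max}\le2y$, and then
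\[S_{ji}\le4\tau y,\qquad S_{ij}\ge\big(1-\tfrac3{40}-\tfrac2{19}\big)y>y/2.\]
Put $\kappa=\log\frac1{8\tau}$, and note that $\kappa\ge\frac12\log\frac e{N\eps}$. We have shown that $S_{ij}>e^\kappa S_{ji}$. So for every arc $(i,j)$, some layer $t$ has $Q^{(t)}_{ij}>e^\kappa Q^{(t)}_{ji}$, and therefore $\chi^{(t)}_j>e^\kappa\chi^{(t)}_i$.

\textbf{Step 3: counting.} Let $L=\Lambda/\kappa$ and $z_t(i)=\kappa^{-1}\log(\chi_i^{(t)}/\min_j\chi_j^{(t)})\in[0,L]$. Each arc $(i,j)$ satisfies $z_t(j)-z_t(i)>1$ for some $t$. In particular, $L>1$. Partition $[-L,L]$ into at most $3L$ intervals of length at most $1$. Classify the tournament vertices $i$ by the intervals that contain $z_t(i)-z_1(i)$ for $t=2,\dots,k$.

For an arc $(i,j)$ inside one class, and for its layer $t$,
\[z_1(j)-z_1(i)\ge z_t(j)-z_t(i)-1>0.\]
Each class therefore induces a transitive tournament, and $(3L)^{k-1}(2\log_2m+1)\ge m$. We conclude that
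\[\Lambda\ge\frac16\Big(\frac m{2\log_2m+1}\Big)^{\frac1{k-1}}\log\frac e{N\eps}.\]
Since $m\ge N/3200$ for $N\ge1600$, this is the claimed bound. \qed

\end{document}
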